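# Degree of Correct Algorithms for Random Classifications in Regular Recognition Problems with Nonoverlapping Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Algebraic closures of the model of estimation algorithms are studied in regular problems with nonoverlapping classes, with unit normalizations and the maximum decision rule. For $q$ test objects, the known worst-case degree of a correct algorithm is $\log_2q+O(1)$. Suppose that the test labels are independent and no label of any object has probability above $1-\theta$, where $1/q\le\theta\le1/2$. It is proved that degree $\kappa\log_2q+O(\sqrt{\log q\log\log q})$ then suffices with high probability, in every regular problem and for any number of classes. Here $\kappa\in[1/2,1]$ is the number whose binary entropy is $\log(\theta q)/\log q$. For every $\theta$, the leading term is attained by some problem and some distribution of labels. In particular, half of the worst-case degree is asymptotically enough for almost all classifications. The exact worst-case degree for given class sizes is also found, and an earlier correctness criterion is amended.

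**Key words:** algebraic approach, estimation algorithms, correct algorithms, threshold degree, random classification.

## INTRODUCTION

In Zhuravlev's algebraic approach [1], an algorithm that makes no errors on a test sample is sought as a polynomial in heuristic recognizing operators. For the model of estimation algorithms (EAs) with $q$ test objects and $l$ classes, D'yakonov [2, 3] found the sharp degree $\lfloor\log_2q\rfloor+\lfloor\log_2l\rfloor$. Maksimov [4] showed that, for nonoverlapping classes, a degree of about $\log_2q$ is sufficient and, in the worst case, necessary. These bounds serve all classifications of the sample at once, whereas a correct algorithm has to reproduce only one.

We show that the bound of [4] is governed by exceptional classifications. Our main result (Theorems 3 and 4) concerns independent labels, each of which deviates from any given value with probability at least $\theta$. It determines the leading term of the degree needed under the maximum rule, in the worst case over regular problems and such distributions. This term falls from $\log_2q$ at $\theta=1/q$ to $\frac12\log_2q$ when $\theta=q^{-o(1)}$. The upper bound holds for an arbitrary number of classes. We first settle the deterministic case (Theorems 1 and 2), where two statements of [4] need to be amended.

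## 1. STATEMENT OF THE PROBLEM: DEFINITIONS AND STRUCTURE OF THE CLOSURES

Let each of the training objects $S^1,\dots,S^m$ belong to exactly one of the classes $K_1,\dots,K_l$, where $l\ge2$. Put $T_j=\{t:S^t\in K_j\}$. Let $X$ be the test sample, and set
$$q=|X|\ge2,\qquad n=\log_2q,\qquad \delta=\begin{cases}0,&l=2,\\1,&l>2.\end{cases}$$
The number $n$ need not be an integer. All constants in $O(\cdot)$ are absolute.

Write $\tilde\rho(S^t,x)$ for the vector of featurewise distances from $S^t$ to $x$. The object $S^t$ partitions $X$ into blocks on which this vector is constant.

**Definition 1.** A problem is *regular* if the training and test samples are disjoint, all $T_j$ are nonempty, and any two test objects are separated by at least one of the $m$ partitions.

Every separating list of partitions, with any assignment of them onto the classes, occurs in a regular problem. Indeed, take one feature and choose all distances between distinct objects in $[1,2]$. The triangle inequality is then automatic, and the distances from $S^t$ can define any partition.

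Let $V_t\subseteq\mathbb Q^X$ be the space of functions that are constant on the blocks of the $t$th partition. For $f\in\mathbb Q^X$ and $u\in\mathbb Q^l$, let $f\otimes u$ be the matrix with entries $f(x)u_j$. Denote the unit vectors of $\mathbb Q^l$ by $e_j$ and their sum by $\mathbf 1$. As in [4], the weights and normalizations are equal to one.

We use the following description of the closures (see [3] and [4, Theorems 3, 6]). The estimation matrices of the closure of degree $k\ge1$ form the space $U^k$ spanned by the entrywise products of at most $k$ matrices
$$f\otimes e_j,\quad f\otimes(\mathbf 1-e_j),\qquad f\in V_t,\ t\in T_j,\ 1\le j\le l. \tag{1}$$

**Definition 2.** The closure $U^k$ is *correct* if it contains all rational $q\times l$ matrices. A matrix $\Gamma$ *realizes* a classification $c:X\to\{1,\dots,l\}$ if
$$\Gamma(x,c(x))>\Gamma(x,j)\qquad\text{for all }x\in X,\ j\ne c(x).$$
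The least $k\ge1$ for which a matrix in $U^k$ realizes $c$ is denoted by $\deg c$.

Thus, $\deg c$ is the least degree of an algorithm with the maximum decision rule that makes no errors when the true classification is $c$.

For a set $T$ of indices, let $V_T$ be the span of the products $\prod_{t\in T}f_t$ with $f_t\in V_t$. The space $V_\varnothing$ consists of the constants. Put
$$P_k=\sum_{|T|\le k}V_T,\qquad W_j^k=\sum_{|T|\le k,\ T\cap T_j\ne\varnothing}V_T,\qquad C_k=P_k^\perp,\qquad C_{-1}=\mathbb Q^X.$$

**Lemma 1.** *For $k\ge1$,*
$$U^k=P_k\otimes\mathbf 1+\sum_{j=1}^lW_j^k\otimes e_j. \tag{2}$$
*In particular, $U^k\subseteq P_k\otimes\mathbb Q^l\subseteq U^{k+\delta}$.*

**Proof.** In (1), we may replace $\mathbf 1-e_j$ by $\mathbf 1$. An entrywise product of vectors from $\{\mathbf 1,e_1,\dots,e_l\}$ is zero or one of its factors. Any one factor can be obtained by taking the others equal to $\mathbf 1$. This gives (2).

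Since $T_j$ is nonempty, $P_k\subseteq W_j^{k+1}$, which proves the last inclusion for $l>2$. For $l=2$, it follows from $e_1+e_2=\mathbf 1$ and $P_k=W_1^k+W_2^k$. ∎

Regularity will be used in the following form. On any set of at least two test objects, some $0/1$-valued function $g\in P_1$ is nonconstant. Moreover,
$$y\in C_k,\ k\ge0\quad\Longrightarrow\quad gy,\ (1-g)y\in C_{k-1}. \tag{3}$$
The next lemma is Kahle's neighborliness bound [5]. We include a short proof.

**Lemma 2.** *In a regular problem, every nonzero $y\in C_k$, $k\ge0$, has at least $2^k$ positive and at least $2^k$ negative components.*

**Proof.** The components of $y$ sum to zero, which settles the case $k=0$. For $k\ge1$, choose $g$ nonconstant on the support of $y$. Apply the induction hypothesis to the two vectors in (3), which are nonzero and have disjoint supports. ∎

**Definition 3.** A *$k$-obstruction* for $c$ is a collection $y_1,\dots,y_l\in C_k$, not all zero, such that $\sum_jy_j=0$ and $y_j(x)\le0$ whenever $j\ne c(x)$.

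**Lemma 3.** *Let $k\ge1$. If $c$ has no $k$-obstruction, then $c$ is realized by a matrix with columns in $P_k$. Hence $\deg c\le k+\delta$.*

**Proof.** Suppose that the inequalities $f_{c(x)}(x)-f_j(x)>0$, $j\ne c(x)$, have no solution $f_1,\dots,f_l\in P_k$. By Gordan's theorem of the alternative, some nontrivial combination of their left-hand sides with rational coefficients $\mu(x,j)\ge0$ vanishes identically. Put $y_j(x)=-\mu(x,j)$ for $j\ne c(x)$, and $y_{c(x)}(x)=\sum_{j\ne c(x)}\mu(x,j)$. Then $\sum_j(y_j,f_j)=0$ for all $f_j\in P_k$, so the $y_j$ form a $k$-obstruction. The degree bound follows from Lemma 1. ∎

## 2. CORRECTNESS OF THE CLOSURES AND THE WORST-CASE DEGREE

Theorems 4 and 10 of [4] state that $U^k$ is correct if and only if $W_i^k+W_j^k=\mathbb Q^X$ for all $i\ne j$. This says that the orthogonal complements of the $W_j^k$ intersect trivially in pairs. The condition is necessary, and it is sufficient for two classes. In general, the complements must be independent as a family.

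**Theorem 1.** *The closure $U^k$ is correct if and only if the sum $(W_1^k)^\perp+\dots+(W_l^k)^\perp$ is direct.*

**Proof.** By (2), a matrix with columns $y_1,\dots,y_l$ is orthogonal to $U^k$ exactly when $y_j\in(W_j^k)^\perp$ for all $j$ and $\sum_jy_j\in C_k$.

*Necessity.* If the sum is not direct, there is a nonzero matrix of this kind with $\sum_jy_j=0$.

*Sufficiency.* If the sum is direct, then $C_k\subseteq(W_1^k)^\perp\cap(W_2^k)^\perp=0$. Hence $\sum_jy_j=0$, and all $y_j$ vanish. ∎

**Example 1.** Let $X=\{1,2,3\}$ and $l=3$. Let $K_j$ have one training object, with the blocks $\{j\}$ and $X\setminus\{j\}$. The three complements $(W_j^1)^\perp$ are spanned by
$$(0,1,-1),\qquad(-1,0,1),\qquad(1,-1,0).$$
These vectors are pairwise independent, but their sum is zero. Thus the condition of [4] holds, while $U^1$ is not correct. The gap in [4] is at formula (14), where $W_i^\perp\subseteq W_j$ is inferred from $W_i+W_j=\mathbb Q^X$.

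**Remark 1.** Theorem 1 can be checked with matrices of the kind used by D'yakonov [6]. Let $E_t(x,x')$ indicate that $x$ and $x'$ lie in one block of the $t$th partition. Put $A_j=\sum_{t\in T_j}E_t$ and $A=\sum_jA_j$. With entrywise powers, $A^k-(A-A_j)^k$ is a sum of positive semidefinite matrices whose column spaces are the $V_T$ that make up $W_j^k$. Its kernel is therefore $(W_j^k)^\perp$. For each $k\le n+1$, the check takes $O(mq^2+lq^3)$ arithmetic operations.

All our lower bounds use one family of problems. For $r\ge1$ with $2^r\le q$, define $Z_r$ as follows.

- The sample $X$ contains the cube $Q_r=\{-1,1\}^r$.
- The class $K_l$ has $r$ training objects that split the cube by its coordinates; their partitions are extended to $X$ arbitrarily. It has one more object, whose blocks are $Q_r$ and the remaining single points.
- Every other class has one training object, with the single block $X$.

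This problem is regular, and $P_k$ restricts to the polynomials of degree at most $k$ on $Q_r$. By (2), the difference of the first two columns of any $\Gamma\in U^k$ lies in $P_{k-\delta}$, because $W_1^k=W_2^k=P_{k-1}$ when $l>2$.

**Lemma 4.** *In $Z_r$, let a nonzero function $y:Q_r\to\mathbb R$ be orthogonal to all polynomials of degree less than $d$. If $c=1$ where $y>0$ and $c=2$ where $y<0$, then $\deg c\ge d+\delta$.*

**Proof.** If $\Gamma\in U^k$ realizes $c$, then $\sum_{x\in Q_r}y(x)(\Gamma(x,1)-\Gamma(x,2))>0$. This is impossible for $k-\delta<d$. ∎

For two classes on the full cube, the next bound is the sparsity theorem of O'Donnell and Servedio [7].

**Theorem 2.** *In a regular problem, let the sizes of the sets $c^{-1}(j)$ be $q_1\ge q_2\ge\dots\ge q_l$, with $q_2\ge1$. Then*
$$\deg c\le\lfloor\log_2q_2\rfloor+1+\delta.$$
*For every such list of sizes, equality holds for some regular problem and some $c$.*

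**Proof.** Put $r=\lfloor\log_2q_2\rfloor+1$. An $r$-obstruction contains at least two nonzero vectors, and the positive components of $y_j$ lie in $c^{-1}(j)$. By Lemma 2, this would give $q_2\ge2^r$, which is false. Lemma 3 now yields the bound.

For equality, take $Z_r$ and the parity function $\chi(x)=x_1\cdots x_r$. Give label 1 to the $2^{r-1}\le q_2$ points of the cube with $\chi=1$, and label 2 to its other points. Label the rest of $X$ so as to obtain the prescribed sizes. Apply Lemma 4 with $y=\chi$ and $d=r$. ∎

**Corollary 1.** *The closure of degree $\lfloor\log_2q\rfloor+\delta$ is correct in every regular problem. For all $q,l\ge2$, some classification in some regular problem requires this degree.*

**Proof.** Lemma 2 gives $C_{\lfloor n\rfloor}=0$, so the first assertion follows from Lemma 1. For the second, take $q_1=\lceil q/2\rceil$ and $q_2=\lfloor q/2\rfloor$ in Theorem 2. ∎

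This agrees with Theorem 12 of [4], except when $l>2$ and $q$ is a power of two. In that case, the value $\lceil\log_2q\rceil$ given there is too small by one. Its proof assumes that distinct classes have distinct representations, which regularity does not guarantee, as $Z_r$ shows.

Corollary 1 also shows that realizing one classification and realizing all matrices have the same worst-case degree. The reduction obtained below is therefore due to randomness, and not to the choice of decision rule.

## 3. ESTIMATE OF THE DEGREE FOR A RANDOM CLASSIFICATION

The closest earlier results concern two equally likely labels on the full Boolean cube of dimension $n$. O'Donnell and Servedio [7] proved that almost every such labeling is the sign of a polynomial of degree $n/2+O(\sqrt{n\log n})$. Anthony [8] has recently shown that the least such degree is almost always one of the one or two central integers.

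A regular problem need not have the symmetry of the cube, and it may have arbitrarily many training objects and classes. We also allow the labels to be almost deterministic.

**Definition 4.** Let $1/q\le\theta\le1/2$. A random classification $c$ is *$\theta$-random* if the labels $c(x)$ are independent and
$$p_x(j):=\Pr(c(x)=j)\le1-\theta\qquad\text{for all }x\text{ and }j.$$

The distributions $p_x$ may depend on $x$ in any way. For example, one may take any fixed classification and change each label independently with probability $\theta$. The uniform distribution on all $l^q$ classifications is $1/2$-random.

Let $H(\alpha)=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$. Define $\kappa\in[1/2,1]$ by
$$H(\kappa)=1-\frac{\log_2(1/\theta)}n. \tag{4}$$

**Theorem 3.** *In any regular problem with $l\ge2$ nonoverlapping classes, a $\theta$-random classification satisfies*
$$\deg c\le\kappa n+\sqrt{\tfrac12n\ln(90n)}+\delta,$$
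*except with probability at most $\min\{q^{-4},\,7q\,e^{-\theta\sqrt q/16}\}$.*

For instance, $\kappa\approx0.890$ for $\theta=q^{-1/2}$, $\kappa\approx0.684$ for $\theta=q^{-1/10}$, and $\kappa\to1/2$ for $\theta=q^{-o(1)}$.

The proof needs two lemmas. For a subspace $C\subseteq\mathbb Q^X$ and $J\subseteq X$, let $C(J)$ consist of the vectors of $C$ supported in $J$. The first lemma is an exponential form of the known extremal bound for Hilbert functions of subsets of the cube [9, 10].

**Lemma 5.** *In a regular problem, let $\alpha=(k+1)/n\in[1/2,1]$. Then*
$$\dim C_k(J)\le2^{-n(1-H(\alpha))}|J|\qquad\text{for all }J\subseteq X.$$

**Proof.** Fix $\lambda\ge1$ and put $\gamma=\log_2(1+\lambda)\ge1$. We show by induction on $|J|$ that, for all $i\ge-1$,
$$\dim C_i(J)\le\lambda^{-(i+1)}|J|^\gamma. \tag{5}$$
This is clear for $i=-1$. It is also clear for $i\ge0$ and $|J|\le1$, since then $C_i(J)=0$.

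Otherwise, choose a $0/1$-valued $g\in P_1$ that is nonconstant on $J$. Let $J_0$ and $J_1$ be its level sets in $J$. Replacing $g$ by $1-g$ if necessary, assume $|J_1|\le|J_0|$. By (3), the map $y\mapsto gy$ sends $C_i(J)$ into $C_{i-1}(J_1)$, and its kernel is $C_i(J_0)$. Hence
$$\dim C_i(J)\le\lambda^{-(i+1)}\bigl(|J_0|^\gamma+\lambda|J_1|^\gamma\bigr).$$
For $v\ge1$, we have $(v+1)^\gamma-v^\gamma\ge2^\gamma-1=\lambda$. Taking $v=|J_0|/|J_1|$ proves (5).

Since $|J|\le2^n$, inequality (5) gives
$$\dim C_k(J)\le\Bigl(\lambda^{-\alpha}\,\frac{1+\lambda}2\Bigr)^n|J|.$$
Take $\lambda=\alpha/(1-\alpha)$, or let $\lambda\to\infty$ if $\alpha=1$. ∎

The *sign vector* of $y$ is $(\operatorname{sign}y(x))_x$, with entries in $\{-1,0,1\}$. Its *weight* is the size of its support. Part (a) of the next lemma is the standard count of faces of a hyperplane arrangement. Part (b) adapts Karger's contraction argument for cuts and matroids [11] to sign vectors.

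**Lemma 6.** (a) *A subspace of $\mathbb Q^N$ of dimension at most $d$ has at most $(2N+1)^d$ sign vectors.*

(b) *Let $C\subseteq\mathbb Q^X$ satisfy $\dim C(J)\le\varepsilon|J|$ for all $J$, where $\varepsilon>0$. Then every nonzero sign vector of $C$ has weight at least $1/\varepsilon$. For each $w\ge1/\varepsilon$, at most $q^{8\varepsilon w}$ of them have weight $w$.*

**Proof.** (a) Let $F(N,d)$ be the largest possible number. A sign vector on the first $N-1$ coordinates has at most three extensions. If it has more than one, then the last coordinate is not identically zero and, by convexity, one of the extensions is by zero. Therefore
$$F(N,d)\le F(N-1,d)+2F(N-1,d-1).$$
The bound follows by induction from $F(0,d)=F(N,0)=1$.

(b) For the first assertion, apply the hypothesis to the support of a nonzero vector. Now fix $w\ge1/\varepsilon$ and put $a=\lceil\varepsilon w\rceil\le2\varepsilon w$. Let $N_d$ be the largest number of sign vectors of weight $w$ in a subspace of $C$ of dimension at most $d$. By (a), $N_a\le(2q+1)^a\le q^{3a}$.

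Let $V\subseteq C$ have dimension $d>a$, and let $N(V)$ be its number of sign vectors of weight $w$. Let $J$ be the union of the supports of its vectors. Then $|J|\ge d/\varepsilon$, so $w/|J|\le a/d$.

Each of these sign vectors vanishes at $|J|-w$ points of $J$. For each $x\in J$, the subspace $\{y\in V:y(x)=0\}$ has dimension $d-1$. Double counting gives $N(V)(|J|-w)\le|J|N_{d-1}$. Consequently,
$$N_d\le\frac d{d-a}\,N_{d-1}.$$
If $a<q$, iteration gives $N_q\le\binom qaN_a$. If $a\ge q$, then $N_q\le N_a$. In both cases, $N_q\le q^{4a}\le q^{8\varepsilon w}$. ∎

**Proof of Theorem 3.** Put
$$v=\sqrt{\frac{\ln(90n)}{2n}},\qquad k=\lfloor(\kappa+v)n\rfloor,\qquad\varepsilon=\frac\theta{90n}.$$
Note that $k\ge1$. By Lemma 3, it suffices to bound the probability that $c$ has a $k$-obstruction. If $k+1>n$, then $C_k=0$ by Lemma 2, and there is none. So assume $k+1\le n$. The argument has three steps.

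**Step 1.** We verify the hypothesis of Lemma 6(b) for $C_k$. The function $\psi(u)=1-H(1/2+u)$ is increasing and convex on $[0,1/2]$, and $\psi(0)=0$. It is therefore superadditive. Pinsker's inequality gives $\psi(u)\ge2u^2/\ln2$. For $\alpha=(k+1)/n>\kappa+v$, we obtain from (4)
$$n(1-H(\alpha))\ge n\psi(\kappa-1/2)+n\psi(v)\ge\log_2(1/\theta)+\log_2(90n).$$
By Lemma 5, $\dim C_k(J)\le\varepsilon|J|$ for all $J$. By Lemmas 2 and 6, every nonzero sign vector of $C_k$ has weight at least
$$w_0=\max\{90n/\theta,\ \sqrt q\}.$$

**Step 2.** Fix a splitting of the labels into two groups, $h:\{1,\dots,l\}\to\{-1,1\}$. For $s=\pm1$, put
$$u_h(x,s)=\sum_{i:\,h(i)\ne s}p_x(i).$$
Call a nonzero sign vector $\sigma$ of $C_k$, of weight $w$, *$h$-unlikely* if
$$\sum_{x\in\operatorname{supp}\sigma}u_h(x,\sigma(x))\ge\frac{\theta w}8.$$
This property does not depend on the outcome $c$. Let $\mathcal E_h$ be the event that $h\circ c$ coincides with some $h$-unlikely $\sigma$ on the support of $\sigma$.

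For a given $h$-unlikely $\sigma$ of weight $w$, independence shows that the coincidence has probability
$$\prod_{x\in\operatorname{supp}\sigma}\bigl(1-u_h(x,\sigma(x))\bigr)\le e^{-\theta w/8}.$$
By Lemma 6(b), the number of such $\sigma$ is at most $q^{8\varepsilon w}\le e^{\theta w/16}$, because $8\ln2/90<1/16$. Summing over $w_0\le w\le q$ gives, for every $h$,
$$\Pr(\mathcal E_h)\le q\,e^{-\theta w_0/16}. \tag{6}$$

**Step 3.** Fix an outcome $c$ that has a $k$-obstruction $y_1,\dots,y_l$. Choose the values $h(j)$ independently and uniformly, as in output-coding reductions of many classes to two. We claim that $c\in\mathcal E_h$ with probability at least $1/7$ over $h$.

Let $Y$ be the union of the supports of the $y_j$. For each $x\in Y$, there is a label $j(x)\ne c(x)$ with $y_{j(x)}(x)<0$. Consider
$$y^h=\sum_jh(j)y_j\in C_k.$$
Since $\sum_jy_j=0$, we have
$$h(c(x))\,y^h(x)=-2\sum_{j:\,h(j)\ne h(c(x))}y_j(x)\ge0.$$
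Thus the sign of $y^h$ coincides with $h\circ c$ on the support of $y^h$. This support lies in $Y$, and it contains every $x\in Y$ with $h(j(x))\ne h(c(x))$.

Put
$$\Phi(h)=\sum_{x\in\operatorname{supp}y^h}u_h\bigl(x,h(c(x))\bigr),\qquad M=\sum_{x\in Y}\bigl(1-p_x(c(x))\bigr)\ge\theta|Y|.$$
Clearly, $0\le\Phi(h)\le M$. For $x\in Y$ and $i\ne c(x)$, the probability that both $h(i)$ and $h(j(x))$ differ from $h(c(x))$ is at least $1/4$. Hence $\mathbb E_h\Phi\ge M/4$, and therefore
$$\Pr_h(\Phi\ge M/8)\ge\frac{1/4-1/8}{1-1/8}=\frac17.$$
When $\Phi(h)\ge M/8$, the vector $y^h$ is nonzero and its sign vector is $h$-unlikely. This proves the claim.

Now average over independent $c$ and $h$, and use (6):
$$\Pr(c\text{ has a }k\text{-obstruction})\le7\max_h\Pr(\mathcal E_h)\le7q\,e^{-\theta w_0/16}.$$
Finally, $e^{-90n/16}\le q^{-8}$ and $7\le q^3$. The two terms in $w_0$ thus give the two bounds in the theorem. ∎

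**Remark 2.** Suppose in addition that $p_x(j)\ge\theta$ for all $x$ and $j$, so that $l\le q$. The proof involves only the spaces $P_k$, so it applies to each two-valued labeling "$c(x)=j$ or not". With probability at least $1-q^{-3}$, every $j$ then has a function in $P_k$ that is positive on $c^{-1}(j)$ and negative elsewhere. After scaling, the same degree suffices for the threshold decision rule of [1].

## 4. SHARPNESS OF THE ESTIMATE

We now show that the coefficient $\kappa$ cannot be lowered for any $\theta$. The example is the parity classification with independent noise. We use a truncated Fourier expansion of a random function, as in [7], but here it serves to produce the function $y$ of Lemma 4.

We need the following result of Buhrman, Cleve, de Wolf, and Zalka [12]. For $0<\eta\le1/3$, the conjunction of $r$ Boolean variables is uniformly approximated within $\eta$ by a real polynomial of degree $O(\sqrt{r\log(1/\eta)})$. For $\eta<2^{-r}$, the exact polynomial of degree $r$ already meets this bound.

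Apply this result with error $\eta/2$ and normalize. We obtain a polynomial $\varphi$ on $Q_r$, of degree $O(\sqrt{r\log(1/\eta)})$, such that
$$\varphi(z^*)=1,\qquad|\varphi(z)|\le\eta\quad\text{for }z\ne z^*,\qquad\text{where }z^*=(1,\dots,1). \tag{7}$$

**Theorem 4.** *For all $q,l\ge2$ and $1/q\le\theta\le1/2$, there are a regular problem and a $\theta$-random classification such that, with probability at least $1-1/q$,*
$$\deg c\ge\kappa n-O\bigl(\sqrt{n\log(2n)}\bigr).$$

**Proof.** Take $Z_r$ with $r=\lfloor n\rfloor$. Let $\xi(x)$, $x\in Q_r$, be independent variables equal to 1 with probability $\theta$ and to 0 otherwise. On the cube, put $c(x)=1$ if $\chi(x)(1-2\xi(x))=1$, and $c(x)=2$ otherwise. Off the cube, choose the labels 1 and 2 independently with equal probabilities. This classification is $\theta$-random.

**Step 1.** Put $s=\lceil(1-\kappa)r\rceil$ and $B=\sum_{i\le s}\binom ri$. We claim that
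$$B\ge\frac{\theta2^r}{r+1}. \tag{8}$$
If $s\ge r/2$, then $B\ge2^{r-1}$, and (8) holds. Otherwise, $1-\kappa\le s/r<1/2$, and the standard entropy estimate gives
$$B\ge\binom rs\ge\frac{2^{rH(s/r)}}{r+1}\ge\frac{2^{rH(\kappa)}}{r+1}.$$
By (4), $2^{-r(1-H(\kappa))}\ge\theta$, which proves (8).

**Step 2.** Take $\eta=1/(30r)$ in (7), and define
$$R(z)=\frac{\varphi(z)}B\sum_{|I|\le s}\ \prod_{i\in I}z_i,$$
where $I$ runs over subsets of $\{1,\dots,r\}$. This polynomial has degree at most $d=s+\deg\varphi$. It satisfies $R(z^*)=1$ and $|R(z)|\le\eta$ for $z\ne z^*$. Orthogonality of the monomials and (8) give
$$\sum_{z\ne z^*}R(z)^2\le\frac{\eta^22^r}B\le\frac\eta\theta. \tag{9}$$

**Step 3.** Write $ax$ for the coordinatewise product of $a,x\in Q_r$. Consider the following polynomial in $x$, of degree at most $d$:
$$G(x)=\frac12-\theta-\sum_{a\in Q_r}(\xi(a)-\theta)R(ax).$$
Separating the term $a=x$, we get
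$$G(x)=\frac12-\xi(x)-\nu(x),\qquad\nu(x)=\sum_{a\ne x}(\xi(a)-\theta)R(ax).$$
The summands of $\nu(x)$ are independent, have mean zero, and are bounded by $\eta$ in absolute value. By (9), their total variance is at most $\eta$. Bernstein's inequality yields
$$\Pr\bigl(|\nu(x)|\ge1/2\bigr)\le2\exp\Bigl(-\frac{1/4}{2(\eta+\eta/6)}\Bigr)\le2e^{-3r}.$$
We have $2^{r+1}e^{-3r}\le2^{-r-1}<1/q$. Hence, with probability at least $1-1/q$, the sign of $G(x)$ is $1-2\xi(x)$ at every point of the cube.

In that case, $y=\chi G$ is positive where $c=1$ and negative where $c=2$. It is orthogonal to all polynomials of degree less than $r-d$, since $\chi$ is orthogonal to all polynomials of degree less than $r$. By Lemma 4,
$$\deg c\ge r-d\ge\kappa n-2-\deg\varphi.$$
It remains to recall that $\deg\varphi=O(\sqrt{n\log(2n)})$. ∎

The example in Theorem 4 uses only two of the $l$ labels. For the uniform distribution on all labels, a lower bound follows from the counting argument known for two classes [13].

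**Corollary 2.** *In every regular problem, all classifications except a fraction of at most $\min\{q^{-4},\,7qe^{-\sqrt q/32}\}$ satisfy*
$$\deg c\le\frac n2+\sqrt n+\sqrt{\tfrac12n\ln(90n)}+1.$$
*In $Z_r$ with $r=\lfloor n\rfloor$, all classifications except a fraction of at most $2^{-q/4}$ satisfy*
$$\deg c>\frac r2-\sqrt{\tfrac12r\ln\bigl(2l(r+2)\bigr)}.$$
*Thus the coefficient $1/2$ is sharp whenever $\log l=o(\log q)$.*

**Proof.** Apply Theorem 3 with $\theta=1/2$. Pinsker's inequality and (4) give $\kappa n\le n/2+\sqrt n$, which proves the first assertion.

For the second, let $k\ge1$ be an integer not exceeding the stated lower bound. If there is no such integer, there is nothing to prove. Hoeffding's inequality gives
$$B_k:=\sum_{i\le k}\binom ri\le\frac{2^r}{2l(r+2)}.$$
If $\Gamma\in U^k$ realizes $c$, then $c|_{Q_r}$ is determined by the signs of the $2^r\binom l2$ numbers $\Gamma(x,i)-\Gamma(x,j)$, where $x\in Q_r$ and $i<j$. By Lemma 1, these numbers range over a subspace of dimension at most $lB_k$. By Lemma 6(a), the number of possible restrictions is at most
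$$(2^rl^2)^{lB_k}\le l^{(r+2)lB_k}\le l^{2^{r-1}}.$$
Their fraction among all $l^{2^r}$ labelings of the cube is at most $l^{-2^{r-1}}\le2^{-q/4}$. ∎

## 5. CONCLUSIONS

In regular problems with nonoverlapping classes, unit normalizations, and the maximum decision rule, the worst-case degree of a correct algorithm is exactly $\lfloor\log_2q\rfloor+\delta$. For $\theta$-random labels, the degree needed with high probability is
$$\kappa\log_2q+O\bigl(\sqrt{\log q\,\log\log q}\bigr),$$
in the worst case over problems and distributions. This holds uniformly in $\theta\in[1/q,1/2]$ and in the number of classes. In particular, the bound of [4] is asymptotically halved for almost all classifications of every regular problem.

The gain is asymptotic, and for small samples Corollary 1 gives the better bound. Two questions remain open. The first is the true order of the remainder term for arbitrary problems; for uniform binary labels on the full cube, [8] is more precise than Corollary 2. The second is the best coefficient for the uniform distribution when $l$ grows as a power of $q$.
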